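\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{EXAMPLE}{Example}[section]
\newenvironment{example}{\begin{EXAMPLE}\rm}{\end{EXAMPLE}}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1:}\ }{\hfill$\Box$\par\medskip}

\newcommand{\E}{$\mathcal{E}$}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\Top}{\mathit{top}}
\newcommand{\Arg}{\mathit{arg}}
\newcommand{\cond}{\mathit{cond}}
\newcommand{\Cons}{\mathrm{Cons}}
\newcommand{\CSP}{\mathrm{CSP}}

\begin{document}

\title{A Dichotomy for the Parallel Composition of Answers in Logic Programming with Term Inspection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When answers are existentially quantified systems of equations, their parallel
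composition is a conjunction which has to be tested for consistency. We
classify the cost of finding a consistent composition when queries can inspect
terms, that is, read the principal functor and the arguments of a term, a
missing argument being read as $\nil$. The alphabet is finite and has a
constant and a function symbol of arity at least two. For every finite set of
predicates first order definable in the Herbrand universe, and so for every
non-recursive definite program, the consistency of such queries is decidable in
polynomial time or is NP-complete. It is polynomial if some cyclic operation on
function symbols, applied position by position, maps terms to terms and
preserves the predicates. Otherwise it is NP-complete, and the two cases can be
told apart effectively. This carries the theorem of Bulatov and Zhuk, which the
proof uses, from finite domains to terms. We also give a simpler dichotomy, over
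infinitely many constants, for queries with negated answers in place of
inspection.
\end{abstract}

\section{Introduction}

A logic program answers a query by describing its solutions. Komara \cite{K1}
proposed to take for such a description an existentially quantified system of
equations, an \E-formula, in place of a substitution. Answers found
independently for the atoms of a query can then be combined by plain
conjunction, and their parallel composition exists exactly when the conjunction
is consistent. This settles what parallel composition means. In this paper we
ask what it costs.

Fix a program in which every predicate has finitely many answers. To answer a
query $A_1\wedge\ldots\wedge A_k$ we must choose one answer for each atom so that
the conjunction is consistent. Two extreme cases are understood. If every
predicate has a single answer, the problem is unification and takes linear time
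\cite{PW}. If all answers are ground, it is a constraint satisfaction problem
over a finite domain. Feder and Vardi \cite{FV} conjectured, and Bulatov
\cite{Bu} and Zhuk \cite{Zh} proved, that each such problem is polynomial or
NP-complete. Between the extremes lie programs such as
\[
 \cond(\nil,y,z)\leftarrow \qquad\qquad \cond(x,y,y)\leftarrow
\]
which both make choices and equate terms. We know of no earlier classification
for them, and there are two obstacles to one.
\begin{enumerate}
\item[(a)] An answer may equate two terms of unknown size, and a solution may
have exponentially many positions. Treating the symbol at each position as a
finite domain variable therefore gives a problem of exponential size. Which
positions have to be identified depends on choices which are not yet made.
\item[(b)] Most of the theory of infinite domain constraints concerns
$\omega$-categorical structures. It covers equations between constants
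\cite{BKa,BM}, but not a Herbrand universe with a proper function symbol.
Dichotomies are also known for the integers with order or successor \cite{BMM}
and for the vertices of an infinite regular tree \cite{Pi}. None of these
structures has a pairing function, by which a single variable can hold
arbitrarily many others.
\end{enumerate}

We obtain a complete classification for queries which may {\em inspect\/} terms.
Such a query can read the principal functor of a term and each of its arguments,
and a missing argument is read as a fixed constant $\nil$. This is the convention
of Lisp, and it corresponds to the testers and total selectors of algebraic data
types \cite{BST}. Inspection is itself defined by a finite set of facts. The other
predicates may be any relations first order definable in the Herbrand universe,
so their definitions may use negation and both quantifiers. We assume a finite
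alphabet with a function symbol of arity at least two.

The result (Theorem~\ref{th:main}) is that the complexity is governed by
operations on the finite set of {\em function symbols}, applied to terms position
by position. If some cyclic operation of this kind preserves the Herbrand
universe and the predicates, then consistency is decidable in polynomial time.
Otherwise it is NP-complete. Inspection is needed only for the second half.

The main work is to overcome (a). We show that a cyclic operation forces every
predicate to be a finite disjunction of \E-formulas. It also allows us to avoid,
all at once, the equations between deep subterms which are not forced. The
algorithm can therefore alternate two actions: it solves a finite domain problem
on the top levels of the terms, and it identifies subterms which this problem
forces to be equal. We establish its soundness (Theorem~\ref{th:sound}) and its
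completeness (Theorem~\ref{th:compl}).

\section{Notation and Definitions}

\paragraph{Syntax}
Let $L$ be an alphabet with a finite set $\Sigma$ of function symbols, constants
included. We assume that $\Sigma$ contains a constant $\nil$ and that the greatest
arity $m$ of its symbols is at least two. We fix a symbol $g$ of arity $m$. The
Herbrand universe is denoted by $H$.

An {\em equational\/} formula is a first order formula whose only predicate is
equality. An {\em \E-formula\/} is built from equations, $\mathit{True}$ and
$\mathit{False}$ by $\wedge$ and $\exists$. A {\em pattern\/} is a tuple of terms,
possibly with variables. Its {\em height\/} is the greatest depth of a symbol or
variable in it, the roots having depth $0$. The solutions of a consistent
\E-formula are the ground instances of one pattern \cite{K2,LMM}.

A relation on $H$ is {\em definable\/} if an equational formula defines it.
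Adapting a term used in \cite{K1}, we call it {\em good of height\/} $d$ if it
consists of the ground instances of finitely many patterns of height at most $d$.
It is {\em good\/} if this holds for some $d$.

\paragraph{Nodes}
For a ground term $t=f(t_1,\ldots,t_k)$ put $t/i=t_i$ if $1\le i\le k$ and
$t/i=\nil$ if $k<i\le m$. By iteration $t/w$ is defined for every word $w$ over
$\{1,\ldots,m\}$. We write $t(w)$ for the principal symbol of $t/w$. The map
$w\mapsto t(w)$, the {\em labelling\/} of $t$, determines $t$. A map $\lambda$ from
words to $\Sigma$ is the labelling of a term iff it equals $\nil$ on all but
finitely many words and
\begin{equation}\label{eq:term}
 \lambda(wi)=\nil \quad\text{whenever $i$ exceeds the arity of $\lambda(w)$.}
\end{equation}

From now on $r$, $s$ and $t$ also denote tuples of ground terms. A {\em node\/} is a
pair $u=(j,w)$ of a component number and a word, and its {\em depth\/} is $|w|$. The
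notations $t/u$, $t(u)$ and $uw'$ have the obvious meaning. We say that
\begin{itemize}
\item $u$ is {\em live\/} in $t$ if $t(u)\ne\nil$, equivalently $t/u\ne\nil$;
\item $t$ {\em separates\/} $u$ and $v$ if $t/u\ne t/v$;
\item $s$ and $t$ {\em agree up to depth\/} $K$ if $s(u)=t(u)$ for all $u$ of depth at
most $K$.
\end{itemize}
If $uw$ is live then so is $u$, and a tuple which separates $uw$ and $vw$ separates
$u$ and $v$. If $t$ separates $u$ and $v$, then a {\em first difference\/} is a shortest
word $w$ with $t(uw)\ne t(vw)$. We shall often use the following remark.
\begin{quote}
$(\ast)$ If $w'$ is a proper prefix of a first difference, then $t$ separates $uw'$
and $vw'$, and both nodes are live in $t$.
\end{quote}
Indeed, the two nodes carry the same symbol and different subterms.

We write $s\sqsubseteq_d t$ if $s$ and $t$ agree up to depth $d$ and $s$ separates
every two nodes of depth at most $d$ which $t$ separates. If $R$ is good of height
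$d$, then it is {\em closed\/} under $\sqsubseteq_d$: from $s\in R$ and
$s\sqsubseteq_d t$ it follows that $t\in R$. Tuples $s$ and $t$ have the same
{\em $d$-type\/} if $s\sqsubseteq_d t$ and $t\sqsubseteq_d s$. Tuples of a given length
have finitely many $d$-types.

For given $d$ and $s$, the set $\{t\mid s\sqsubseteq_d t\}$ consists of the ground
instances of a pattern $\pi_s$. To obtain it, copy $s$ up to depth $d$ and put
distinct variables at the argument places of depth $d+1$. Then unify the subterms
at any two nodes of depth at most $d$ which $s$ does not separate. Hence every
relation closed under some $\sqsubseteq_d$ is good. Note also that
$s\sqsubseteq_d t$ makes $\pi_t$ a substitution instance of $\pi_s$.

\begin{theorem}[\cite{Ma,CL}]\label{th:qe}
The first order theory of $H$ is decidable, and every equational formula is
effectively equivalent in $H$ to a Boolean combination of \E-formulas.
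\end{theorem}
Thus for a definable relation $R$ we can compute $d$ such that $R$ is a union of
$d$-types.

\paragraph{Finite domains}
An operation $o:\Sigma^n\to\Sigma$, where $n\ge2$, is {\em cyclic\/} if
\[
 o(f,\ldots,f)=f \quad\text{and}\quad o(f_1,f_2,\ldots,f_n)=o(f_2,\ldots,f_n,f_1)
\]
for all arguments. It depends on each of its arguments, since otherwise it would
depend on none. For a finite set $\Delta$ of relations on $\Sigma$, the problem
$\CSP(\Delta)$ asks whether a conjunction of atoms over $\Delta$ has a solution in
$\Sigma$. An operation {\em preserves\/} $\Delta$ if each relation of $\Delta$ is closed
under its componentwise application.

\begin{theorem}\label{th:finite}
Let $\Delta$ be a finite set of relations on $\Sigma$ which contains all singletons
$\{f\}$, and let $p>|\Sigma|$ be a prime.
\begin{enumerate}
\item[(a)] {\rm\cite{Bu,Zh}} If a cyclic operation preserves $\Delta$, then
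$\CSP(\Delta)$ is decidable in polynomial time.
\item[(b)] {\rm\cite{BJK,BK}} If no cyclic operation of arity $p$ preserves $\Delta$,
then $\CSP(\Delta)$ is NP-complete.
\end{enumerate}
\end{theorem}

\paragraph{Logic programs and queries}
Write $\hat f$ for the term $f(\nil,\ldots,\nil)$. The {\em inspection predicates\/}
$\Top,\Arg_1,\ldots,\Arg_m$ are defined by the following facts, where $f$ ranges over
$\Sigma$ and $k$ is its arity:
\[
\begin{array}{ll}
 \Top(f(x_1,\ldots,x_k),\hat f)\leftarrow & \\
 \Arg_i(f(x_1,\ldots,x_k),x_i)\leftarrow & \quad(1\le i\le k)\\
 \Arg_i(f(x_1,\ldots,x_k),\nil)\leftarrow & \quad(k<i\le m).
\end{array}
\]
Let $\Gamma$ be a finite set of definable relations. A {\em query\/} is built by
$\wedge$ and $\exists$ from equations and from atoms whose predicates are inspection
predicates or belong to $\Gamma$. The arguments are arbitrary terms of $L$. The
problem $\Cons(\Gamma)$ asks whether a given query has a solution in $H$.

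The main example is a non-recursive definite program over $L$, taken together with
the facts above. Its least Herbrand model is reached after finitely many steps of
the immediate consequence operator, so its predicates are good
\cite[Appendix]{K1}. Let $\Gamma$ consist of them. By the soundness and completeness
of SLD-resolution, $\Cons(\Gamma)$ is then the question whether a query has a
computed answer.

\section{Declarative Characterization}\label{sc:decl}

In this section we state the classification, prove its hardness part and describe
the relations which occur in the polynomial case.

Let $o$ be a cyclic operation of arity $n$ and $R$ a relation on $H$. We say that $o$
{\em preserves\/} $R$ if for all $t_1,\ldots,t_n\in R$ the map
\[
 u\mapsto o(t_1(u),\ldots,t_n(u))
\]
is the labelling of a tuple of $R$. This tuple is denoted by $o(t_1,\ldots,t_n)$. We
call $o$ {\em compatible\/} with $\Gamma$ if it preserves the unary relation $H$ and
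every relation of $\Gamma$. An operation which preserves $H$ commutes with the maps
$t\mapsto t/i$. Since $o(f,\ldots,f)=f$, it then preserves the inspection predicates,
equality and the relations $x=f(y_1,\ldots,y_k)$.

\begin{theorem}[Dichotomy Theorem]\label{th:main}
Let $\Sigma$ be finite, with a constant $\nil$ and a symbol of arity at least two, and
let $p>|\Sigma|$ be a prime. Let $\Gamma$ be a finite set of definable relations on
$H$. Then the following holds for queries with inspection.
\begin{enumerate}
\item[(a)] If some cyclic operation is compatible with $\Gamma$, then $\Cons(\Gamma)$
is decidable in polynomial time.
\item[(b)] If no cyclic operation of arity $p$ is compatible with $\Gamma$, then
$\Cons(\Gamma)$ is NP-complete.
\item[(c)] From formulas defining $\Gamma$ one can decide whether a cyclic operation of
arity $p$ is compatible with $\Gamma$.
\end{enumerate}
\end{theorem}

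\begin{example}\label{ex:ops}
\begin{enumerate}
\item[(a)] Order $\Sigma$ linearly so that $\nil$ is least and arities do not decrease.
The binary operations $\min$ and $\max$ are cyclic and preserve $H$. The first
preserves $\cond$, that is, $x=\nil\vee y=z$. The second preserves
$x\ne\nil\vee y\ne\nil$.
\item[(b)] Let $\Sigma=\{\nil,f,g\}$ with $f$ and $g$ binary. Let $o$ be the ternary
operation which returns $\nil$ if some argument is $\nil$, and otherwise the symbol
occurring an odd number of times. It preserves $H$, $\cond$ and the relation ``one of
$x,y,z$ is $\nil$, or an odd number of them begin with $f$''. So unification,
conditional equations and these parity constraints on functors can be solved
together in polynomial time.
\item[(c)] No cyclic operation preserves $x\ne y$. If $a_1,\ldots,a_n$ are distinct
terms, it maps the pairs $(a_1,a_2),\ldots,(a_n,a_1)$ to two equal labellings.
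\end{enumerate}
\end{example}

The proof of (b) adapts the indicator construction of \cite{JCG}.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Each predicate is a finite union of $d$-types, and each $d$-type is described by a
pattern and some disequations between its subterms. Guess a type for every atom.
What remains is a system of equations and disequations. As $H$ is infinite, it is
solvable iff the equations have a most general unifier which identifies the sides of
no disequation \cite{LMM}. This can be tested in polynomial time on shared terms. So
$\Cons(\Gamma)$ is in NP.

For each cyclic operation of arity $p$ choose $p$ tuples, from $H$ or from a relation
of $\Gamma$, which witness that it is not compatible. Let $F\subseteq H$ be a finite set
which contains their components and all terms $\hat f$, and which is closed under the
maps $t\mapsto t/i$. We identify $f$ with $\hat f$.

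Form a query $Q$ with a variable $x_a$ for each $a\in F^p$. Let $R$ be an inspection
predicate or a relation of $\Gamma$, and let $t_1,\ldots,t_p\in R$ have their components
in $F$. For each such choice $Q$ contains the atom $R(x_{a^1},\ldots,x_{a^k})$, where
$a^j$ lists the $j$-th components of $t_1,\ldots,t_p$. Each of the $p$ projections
$x_a\mapsto a_i$ is a solution of $Q$.

Let $h$ be any solution. For $a\in\Sigma^p$ the atom $\Top(x_a,x_a)$ occurs in $Q$, so
$o_h(a)=h(x_a)$ defines an operation on $\Sigma$. The atoms with $\Arg_i$ and $\Top$ give
\[
 h(x_a)(w)=o_h(a_1(w),\ldots,a_p(w))
\]
for all $a\in F^p$ and all words $w$. Thus $o_h$ fails on none of the chosen witnesses,
and so it is not cyclic.

Let $S$ be the set of tables of the operations $o_h$. This is a relation of arity
$|\Sigma|^p$ on $\Sigma$, defined by $Q$ with the other variables existentially
quantified. If an operation of arity $p$ preserves $S$, then by applying it to the
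tables of the projections we see that its own table lies in $S$. So it is not cyclic.
By Theorem~\ref{th:finite}(b), the problem for $S$ and the singletons is NP-complete.
It reduces to $\Cons(\Gamma)$: replace $S$ by its defining query and each singleton by an
equation, and add $\Top(x,x)$ for every variable $x$ of the instance.
\end{proof}

The proof of (a) rests on three propositions. Their proofs, and the proof of (c), are
given in the Appendix. In all three, $o$ is a cyclic operation which preserves $H$. The
first says that in the polynomial case negation can be eliminated.

\begin{proposition}\label{pr:good}
Every definable relation preserved by $o$ is good.
\end{proposition}

We call $\nil$ {\em absorbing\/} if $o(f_1,\ldots,f_{n-1},\nil)=\nil$ for all
$f_1,\ldots,f_{n-1}$. By cyclicity the value is then $\nil$ whenever any argument is
$\nil$. The second proposition combines two tuples without losing their deep
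differences.

\begin{proposition}[Mixing]\label{pr:mix}
Let $R$ be good of height $d$ and preserved by $o$. Let $s,t\in R$ and $K\ge0$, and let
$U$ be a finite set of nodes of depth greater than $K+d$. Then some $r\in R$ agrees with
$o(s,\ldots,s,t)$ up to depth $K$ and has the following properties for all $u,v\in U$.
\begin{enumerate}
\item[(a)] If $u$ is live in $s$ and in $t$, then it is live in $r$.
\item[(b)] If one of $s,t$ separates $u$ and $v$, and both nodes are live in the other,
then $r$ separates them.
\item[(c)] If $\nil$ is not absorbing and $s$ separates $u$ and $v$, then $r$ separates
them.
\end{enumerate}
\end{proposition}

The third says that, once enough levels are fixed, disequations may be checked one at
a time.

\begin{proposition}[Local Test]\label{pr:local}
Let $R$ be good and preserved by $o$. For every sufficiently large $K$, a tuple $t$
belongs to $R$ provided that
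\begin{enumerate}
\item[(a)] some tuple of $R$ agrees with $t$ up to depth $K$, and
\item[(b)] any two nodes of depth at most $K$ which $t$ separates are separated by some
tuple of $R$ which agrees with $t$ up to depth $K$.
\end{enumerate}
\end{proposition}

\section{Operational Characterization}\label{sc:oper}

In this section we prove Theorem~\ref{th:main}(a). Fix a cyclic operation $o$ compatible
with $\Gamma$. Add to $\Gamma$ the inspection predicates, equality and the relations
$x=f(y_1,\ldots,y_k)$. All relations of $\Gamma$ are preserved by $o$, so by
Proposition~\ref{pr:good} they are good of some common height $d$. Fix $K$ for which
Proposition~\ref{pr:local} holds for all of them, and put
\[
 M=K+d+1,\qquad D=K+M.
\]
These constants do not depend on the query.

Given a query, we rename its bound variables apart, drop the quantifiers and name all
subterms by new variables. We obtain a conjunction $Q$ of atoms
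$A\equiv R_A(x_1,\ldots,x_k)$ with $R_A\in\Gamma$ and with variables as arguments. The
{\em nodes of\/} $Q$ are the pairs $(x,w)$ where $x$ occurs in $Q$ and $|w|\le D$. Their
number is linear in the size of $Q$. A node $(j,w)$ of the atom $A$ with $|w|\le D$ stands
for the node $(x_j,w)$ of $Q$. In this way a map $\lambda$ from the nodes of $Q$ to $\Sigma$
induces a labelling $\lambda_A$ of the nodes of $A$ up to depth $D$.

A {\em test\/} is a triple $(A,u,v)$ where $u$ and $v$ are nodes of the atom $A$ with
depths in the interval $[M,D]$. We say that $\lambda$ {\em allows\/} the test if some tuple
of $R_A$ agrees with $\lambda_A$ up to depth $K$ and separates $u$ and $v$. This depends
only on $R_A$, $u$, $v$ and a bounded number of values of $\lambda$, so it can be read from
a fixed finite table.

An equivalence $\sim$ on the nodes of $Q$ is {\em closed\/} if $u\sim v$ implies
$ui\sim vi$ for all $i$, whenever $u$ and $v$ have depth less than $D$. For a node $u$ of
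depth less than $D$, the class of $ui$ is then called the $i$-th {\em successor\/} of the
class of $u$. This makes the classes into a directed graph. The {\em finite problem\/}
$\Phi(\sim)$ asks for a map $\lambda$ from the nodes of $Q$ to $\Sigma$ such that
\begin{enumerate}
\item[(i)] $\lambda$ is constant on every class;
\item[(ii)] for every atom $A$, some tuple of $R_A$ agrees with $\lambda_A$ up to depth $D$;
\item[(iii)] $\lambda$ is $\nil$ on every class which lies on a directed cycle.
\end{enumerate}
A tuple as in (ii) will be called a {\em witness\/} for $\lambda_A$.

The constraints of $\Phi(\sim)$ come from a fixed finite set of relations on $\Sigma$:
equality, singletons, and the restrictions of the relations of $\Gamma$ to depth $D$. Since
$o$ acts position by position, it preserves all of them. Hence the solutions of
$\Phi(\sim)$ are closed under $o$, and by Theorem~\ref{th:finite}(a) we can decide in
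polynomial time whether there is one. We can also decide whether some solution allows a
given test. For this we try each entry of the table, fixing the corresponding values by
singletons.

\paragraph{Consistency Algorithm}
Start with the identity as $\sim$ and repeat the following steps.
\begin{enumerate}
\item[(1)] If $\Phi(\sim)$ has no solution, reject.
\item[(2)] If there is a test $(A,u,v)$ with $u\not\sim v$ which no solution of $\Phi(\sim)$
allows, replace $\sim$ by the least closed equivalence containing $\sim$ and $(u,v)$, and
return to (1).
\item[(3)] Otherwise accept.
\end{enumerate}
Every use of (2) lowers the number of classes, so the algorithm runs in polynomial time.

\begin{theorem}[Soundness of Rejection]\label{th:sound}
If $Q$ has a solution, then the algorithm does not reject.
\end{theorem}

\begin{proof}
Let $h$ be a solution. It assigns the term $h(x)/w$ to the node $(x,w)$. Let $\lambda$ assign
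the principal symbol of that term. We show by induction that equivalent nodes receive equal
terms. This is clear at the start.

Suppose it holds for $\sim$. Then $\lambda$ satisfies (i) and (ii). The term $t$ of a class
on a cycle satisfies $t=t/w$ for a nonempty word $w$. Hence $t=t/w^k=\nil$ for large $k$,
and (iii) holds. So $\lambda$ solves $\Phi(\sim)$ and step (1) does not reject. If the nodes
of a test $(A,u,v)$ receive different terms, then the value of the arguments of $A$ under $h$
shows that $\lambda$ allows the test. Hence step (2) joins nodes with equal terms, and passing
to the closed equivalence keeps this property.
\end{proof}

For the converse we must choose a solution of the finite problem with care, since an
arbitrary one may call for equations which the algorithm has not imposed.

\begin{lemma}\label{le:generic}
Suppose the algorithm accepts with the equivalence $\sim$. Then $\Phi(\sim)$ has a solution
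$\lambda$ which allows every test $(A,u,v)$ such that $u\not\sim v$, $\lambda(u)\ne\nil$ and
$\lambda(v)\ne\nil$.
\end{lemma}

\begin{proof}
Say that a solution {\em settles\/} a test if it allows the test, or if $\nil$ is absorbing
and the solution is $\nil$ at one of the two nodes of the test. Let $\lambda$ be a solution
which settles as many tests as possible. Suppose it does not allow some test $(A,u,v)$ as in
the statement. Then it does not settle this test. Since step (2) does not apply, some solution
$\lambda'$ allows the test. Consider the solution
\[
 \lambda''=o(\lambda,\ldots,\lambda,\lambda').
\]
The nodes of a test have depth greater than $K+d$, so Proposition~\ref{pr:mix} applies to them.

Let $s$ be a witness for $\lambda_A$. Both $u$ and $v$ are live in $s$. Let $t\in R_A$ agree
with $\lambda'_A$ up to depth $K$ and separate $u$ and $v$. By Proposition~\ref{pr:mix}(b),
some tuple of $R_A$ agrees with $\lambda''_A$ up to depth $K$ and separates $u$ and $v$. So
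$\lambda''$ settles $(A,u,v)$.

Now let $(B,u',v')$ be any test settled by $\lambda$. If $\nil$ is absorbing and one of
$\lambda,\lambda'$ is $\nil$ at $u'$ or at $v'$, then so is $\lambda''$, and $\lambda''$ settles
the test. In the remaining cases $\lambda$ allows the test. Take $s\in R_B$ which shows this,
and let $t$ be a witness for $\lambda'_B$. Either $\nil$ is not absorbing, or $u'$ and $v'$ are
both live in $t$. By Proposition~\ref{pr:mix}(c) or (b), respectively, $\lambda''$ allows the
test.

Thus $\lambda''$ settles more tests than $\lambda$, a contradiction.
\end{proof}

\begin{theorem}[Completeness]\label{th:compl}
If the algorithm accepts, then $Q$ has a solution.
\end{theorem}

\begin{proof}
Take $\lambda$ from Lemma~\ref{le:generic}. We assign a term $T(X)$ to each class $X$. Let $f$,
of arity $k$, be the value of $\lambda$ on $X$. If $X$ has successors $X_1,\ldots,X_m$, put
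$T(X)=f(T(X_1),\ldots,T(X_k))$. If it has none, put $T(X)=\hat f$. The recursion ends, because
by (iii) a class on a cycle carries a constant. If $X$ has successors and $i>k$, then $\lambda$
is $\nil$ on $X_i$ by (ii) and (\ref{eq:term}). Hence $T(X)/i=T(X_i)$ for all $i$.

Let $h(x)$ be the term of the class of $(x,\varepsilon)$. Then $h(x)/w$ is the term of the class
of $(x,w)$ whenever $|w|\le D$. So $h$ agrees with $\lambda$ up to depth $D$ and gives equal terms
to equivalent nodes.

Consider an atom $A$ and the value $t$ of its arguments under $h$. We verify the conditions of
Proposition~\ref{pr:local}. A witness $s$ for $\lambda_A$ agrees with $t$ up to depth $D$, which
gives (a). Suppose that $t$ separates nodes $u$ and $v$ of depth at most $K$, and let $w$ be a
first difference. If $|w|\le M$, then $uw$ and $vw$ have depth at most $D$, and $s$ separates $u$
and $v$.

Otherwise let $w'$ be the prefix of $w$ of length $M$. Then $(A,uw',vw')$ is a test. By $(\ast)$
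its nodes are live in $t$ and separated by $t$, so they are not equivalent. By the choice of
$\lambda$, some tuple of $R_A$ agrees with $t$ up to depth $K$ and separates $uw'$ and $vw'$. It
also separates $u$ and $v$. This gives (b), and therefore $t\in R_A$.
\end{proof}

Theorems~\ref{th:sound} and~\ref{th:compl} prove Theorem~\ref{th:main}(a). We close with some
comments on the result and its relation to other approaches.
\begin{enumerate}
\item The exchange of forced equations in step (2) is in the spirit of the Nelson--Oppen
procedure for convex theories \cite{NO}. Our relations need not be convex, since they include
all finite ones which $o$ preserves. For the same reason the independence property of
\E-formulas, used in \cite{K1} to prove completeness, does not extend to them.
Proposition~\ref{pr:local} and Lemma~\ref{le:generic} take its place. Lattice operations on the
symbols of terms are familiar from subtyping constraints \cite{Ti}.
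\item The polynomial bound of course holds for queries without inspection. The hardness part
does not, unless P $=$ NP. Equations and disequations alone are solvable in polynomial time,
while by Example~\ref{ex:ops}(c) they become NP-complete with inspection. We make no claim of a
dichotomy for queries built from equations and atoms only.
\item A different dichotomy holds if inspection is replaced by negated answers and we work in
the canonical language of \cite{K1}. Add denumerably many new constants to $L$, and let $H_c$ be
the resulting Herbrand universe. Choose distinct new constants $c_{s,t}$ for $s,t\in H_c$. Put
\[
 f(s_1,\ldots,s_k)\sqcup f(t_1,\ldots,t_k)=f(s_1\sqcup t_1,\ldots,s_k\sqcup t_k)
 \qquad(f\in\Sigma),
\]
and $s\sqcup t=c_{s,t}$ in all other cases. This is anti-unification \cite{Pl}, with new constants
in the role of variables.
\end{enumerate}

\begin{theorem}\label{th:neg}
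Let $\Gamma$ be a finite set of relations defined in $H_c$ by equational formulas over $L$.
Consider the problem whether a conjunction of atoms over $\Gamma$, \E-formulas and negated
\E-formulas, all written in $L$, has a solution in $H_c$. It is decidable in polynomial time if
every relation of $\Gamma$ is closed under $\sqcup$, applied componentwise. Otherwise it is
NP-complete.
\end{theorem}

The proof, given in the Appendix, is much shorter than that of Theorem~\ref{th:main}. It follows
the ``Horn or hard'' pattern of \cite{BJO}.

\appendix
\section{Appendix: Remaining Proofs}

We first prove two lemmas about terms. Fix the length of the tuples and numbers $d$ and $e$. A
pair of nodes is {\em shallow\/} if both have depth at most $d$. Let $q$ be the number of shallow
pairs and put
\[
 N(d,e)=(q+1)(d+e+1)+d.
\]

\begin{lemma}\label{le:gap}
Suppose a word $w$ is assigned to each of some shallow pairs $(u,v)$. Then there is $K$ with
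$d\le K\le N(d,e)$ such that each of these pairs is of one of two kinds:
\begin{itemize}
\item {\em early}: $uw$ and $vw$ have depth at most $K$;
\item {\em late}: for a proper prefix $w'$ of $w$, the depths of $uw'$ and $vw'$ lie in the
interval $(K+e,\,N(d,e)]$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\gamma=d+e+1$. One of the $q+1$ intervals $(k,k+\gamma]$, where $k=0,\gamma,\ldots,q\gamma$,
contains the length of no assigned word. Put $K=k+d$. If $|w|\le k$, the pair is early. Otherwise
take for $w'$ the prefix of length $k+\gamma=K+e+1$.
\end{proof}

We call $(uw',vw')$ the {\em descendant\/} of the late pair $(u,v)$.

If a node $u$ lies at or below an occurrence of a variable $y$ in a pattern $\pi$, and $w$ is the
word leading from this occurrence to $u$, we call $(y,w)$ the {\em cell\/} of $u$ in $\pi$. Then
$(\pi\theta)/u=\theta(y)/w$ for every ground substitution $\theta$. So no instance of $\pi$
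separates two nodes with the same cell. A node which is deeper than the height of $\pi$ and has
no cell is $\nil$ in every instance.

\begin{lemma}[Grafting]\label{le:graft}
Let $t$ be a ground instance of a pattern $\pi$ of height at most $e$. Let
$(u_1,v_1),\ldots,(u_k,v_k)$ be pairs of nodes with depths in $(K+e,\,\ell\,]$, and let $\xi_j$ be
the word $2\,1^{\ell+j}\,2$. Then $\pi$ has a substitution instance $\rho$, of height computably
bounded in $e,K,\ell,k$, with the following properties.
\begin{enumerate}
\item[(a)] Up to depth $K$, the pattern $\rho$ has no variables and agrees with $t$.
\item[(b)] Let $u\in\{u_j,v_j\}$. If $u$ is live in $t$, then $\rho$ has a variable at $u\xi_j$.
Otherwise every ground instance of $\rho$ is $\nil$ at $u\xi_j$.
\item[(c)] Every variable of $\rho$ occurs at $u_j\xi_j$ or $v_j\xi_j$ for exactly one $j$. If $t$
separates $u_j$ and $v_j$, then no variable occurs at both.
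\end{enumerate}
\end{lemma}

\begin{proof}
For $|w|\le\ell$, the word $w\xi_j$ has exactly one maximal block of more than $\ell$ letters $1$,
and this block stands between two letters $2$. Hence for $|w|,|w'|\le\ell$,
\begin{equation}\label{eq:prefix}
 \text{$w\xi_j$ is a prefix of $w'\xi_{j'}$ only if $w=w'$ and $j=j'$.}
\end{equation}
Let $t=\pi\theta$. A node $u\in\{u_j,v_j\}$ which is live in $t$ has a cell $(y,w)$, where
$K<|w|\le\ell$ and $\theta(y)/w\ne\nil$. For each such $u$ and $j$, {\em mark\/} the word $w\xi_j$
for the variable $y$.

Define a term $\theta'(y)$ as follows. Up to depth $K$ it copies $\theta(y)$. At greater depths it
has $g$ at the proper prefixes of the words marked for $y$, a new variable of its own at each
marked word, and $\nil$ at all other argument places. This is a well-formed term. The prefix of
length $K+1$ of a marked word is live in $\theta(y)$, and so is an argument place. The symbol $g$
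has all $m$ arguments. By (\ref{eq:prefix}) no marked word is a prefix of another.

Put $\rho=\pi\theta'$. Property (a), the first half of (b) and the bound on the height are
immediate. Property (c) follows from (\ref{eq:prefix}), as separated nodes have different cells.
Finally, let $u\in\{u_j,v_j\}$ be not live in $t$. If $u$ has no cell, then $u\xi_j$ is $\nil$ in
every instance. If it has a cell $(y,w)$, then $\theta(y)/w=\nil$. So by (\ref{eq:prefix}) the word
$w\xi_j$, whose length exceeds $K$, is neither a prefix nor an extension of a word marked for $y$.
Again $u\xi_j$ is $\nil$ in every instance.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:good}}

Let $R$ be a union of $d$-types. Let $e$ bound the heights of the patterns $\pi_s$ of all $d$-types,
and put $N=N(d,e)$. We show that $R$ is closed under $\sqsubseteq_N$. Let $s\in R$ and
$s\sqsubseteq_N t$.

To each shallow pair separated by $s$ assign a word: a first difference in $t$ if $t$ separates the
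pair, and a first difference in $s$ otherwise. Every shallow pair separated by $t$ is among these.
Take $K$ from Lemma~\ref{le:gap}, and let $(u_j,v_j)$ be the descendants of the late pairs. Since
$s$ and $t$ agree up to depth $N$, an early pair is separated by every tuple which agrees with $t$
up to depth $K$. By $(\ast)$ and $s\sqsubseteq_N t$, the nodes $u_j$ and $v_j$ are live in both
tuples, and $s$ separates them.

Apply Lemma~\ref{le:graft} to $t$ and $\pi_t$, with $\ell=N$. The resulting pattern $\rho$ is an
instance of $\pi_t$ and so of $\pi_s$, say $\rho=\pi_s\eta$. Since $s$ separates $u_j$ and $v_j$,
these nodes have different cells in $\pi_s$. Hence the variables of $\rho$ at $u_j\xi_j$ and
$v_j\xi_j$ come from two different variable {\em occurrences\/} in the terms $\eta(y)$.

Let $n$ be the arity of $o$. Take distinct ground terms $a_1,\ldots,a_n$ and put $a_{n+1}=a_1$. For
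$i=1,\ldots,n$ we turn $\eta$ into a ground substitution $\eta_i$, treating each late pair as follows.
\begin{enumerate}
\item Suppose $t$ separates the $j$-th late pair. By $(\ast)$ it separates $u_j$ and $v_j$, so $\rho$
has different variables at $u_j\xi_j$ and $v_j\xi_j$. Replace them everywhere by $a_1$ and $a_2$,
respectively.
\item Suppose it does not. As $\rho$ is an instance of $\pi_t$, it has the same variable $z_j$ at
both nodes. Replace by $a_{i+1}$ the occurrence of $z_j$ in $\eta$ from which $u_j\xi_j$ comes.
Replace all other occurrences of $z_j$ by $a_i$.
\end{enumerate}
The tuple $s_i=\pi_s\eta_i$ is an instance of $\pi_s$. It agrees with $t$ up to depth $K$ and
separates $u_j\xi_j$ and $v_j\xi_j$ for every $j$. So it separates all early and late pairs.
Therefore $s_i$ has the $d$-type of $s$, and $s_i\in R$.

Consequently $r=o(s_1,\ldots,s_n)\in R$. All $s_i$ arise from $\rho$ by replacing variable
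occurrences with ground terms, and
\[
 o(a_1,\ldots,a_n)=o(a_2,\ldots,a_n,a_1).
\]
Hence $r$ is an instance of $\rho$. Each $z_j$ receives the term $o(a_1,\ldots,a_n)$ at all its
occurrences, and the variables of the first case receive $a_1$ and $a_2$. Thus $r$ is an instance of
$\pi_t$ which separates every shallow pair separated by $t$. So $r$ has the $d$-type of $t$, and
$t\in R$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{pr:mix}}

List the pairs $(u_j,v_j)$ of nodes of $U$ for which (b) or (c) requires something, and the pairs
$(u,u)$ for which (a) does, with one entry for each requirement. Each of $s$ and $t$ is an instance of
a pattern of height at most $d$ whose ground instances lie in $R$. Apply Lemma~\ref{le:graft} to both,
with the same list and the same $\ell$, to get patterns $\rho_s$ and $\rho_t$. We shall choose ground
instances $s_1,\ldots,s_{n-1}$ of $\rho_s$ and $t'$ of $\rho_t$, and put
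\[
 r=o(s_1,\ldots,s_{n-1},t').
\]
Whatever the choice, $r$ lies in $R$ and agrees with $o(s,\ldots,s,t)$ up to depth $K$.

By substituting terms $\hat f$ we choose the symbols at $u_j\xi_j$ and $v_j\xi_j$, independently for
each $j$ and each of the $n$ instances. Lemma~\ref{le:graft} permits the following. We can always put
$\nil$ at both nodes. If $u_j$ and $v_j$ are live in the original tuple, we can put any one symbol at
both. If the original tuple separates them, then one of them is live, say $u_j$, and we can put any
symbol at $u_j\xi_j$ and $\nil$ at $v_j\xi_j$.

For (a) put $g$ in all $n$ instances. Then $r(u_j\xi_j)=g$, so $u_j$ is live in $r$.

For (b) suppose first that $t$ separates the nodes. As $o$ depends on its last argument, there are
symbols with
\[
 o(f_1,\ldots,f_{n-1},f_n)\ne o(f_1,\ldots,f_{n-1},\nil).
\]
Put $f_i$ at both nodes in $s_i$, and put $f_n$ and $\nil$ in $t'$. Suppose next that $s$ separates the
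nodes. As $o$ depends on its first argument, there are symbols with
\[
 o(f_1,\ldots,f_{n-1},f_n)\ne o(\nil,\ldots,\nil,f_n).
\]
Put $f_i$ and $\nil$ in $s_i$, and put $f_n$ at both nodes in $t'$.

For (c) take symbols with $o(f_1,\ldots,f_{n-1},\nil)\ne\nil$. Put $f_i$ and $\nil$ in $s_i$, and put
$\nil$ at both nodes in $t'$.

In the cases (b) and (c) we get $r(u_j\xi_j)\ne r(v_j\xi_j)$, so $r$ separates $u_j$ and $v_j$.
\hfill$\Box$

\subsection{Proof of Proposition~\ref{pr:local}}

Let $R$ be good of height $d$, let $K\ge N(d,d)$, and let $t$ satisfy (a) and (b). Assign a first
difference to each shallow pair separated by $t$. Lemma~\ref{le:gap} with $e=d$ gives a depth, which we
call $K_0$. Let $(u_1,v_1),\ldots,(u_k,v_k)$ be the descendants of the late pairs, and let $U$ be the set
of their nodes. These have depths in $(K_0+d,K]$. By $(\ast)$ they are live in $t$, and $t$ separates
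$u_j$ and $v_j$.

By (a) and (b) there are $s_0,t_1,\ldots,t_k\in R$ which agree with $t$ up to depth $K$ and such that
$t_j$ separates $u_j$ and $v_j$. All nodes of $U$ are live in all of them. For $j=1,\ldots,k$ let
$s_j\in R$ be obtained from $s_{j-1}$ and $t_j$ by Proposition~\ref{pr:mix}, used with $K_0$ and $U$. By
induction, $s_j$ agrees with $t$ up to depth $K_0$, all nodes of $U$ are live in $s_j$, and $s_j$
separates the first $j$ descendants.

So $s_k$ separates all early and late pairs. This means $s_k\sqsubseteq_d t$, and hence $t\in R$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{th:main}(c)}

For each $R\in\Gamma$ compute the number $N$ from the proof of Proposition~\ref{pr:good}. Closure of $R$
under $\sqsubseteq_N$ is a first order statement about $H$, so it is decidable by Theorem~\ref{th:qe}. If
it fails for some $R$, then no cyclic operation is compatible. Otherwise each $R$ is good, and by
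bounding the heights of the patterns of the $N$-types we compute a common height $d$.

There are finitely many cyclic operations $o$ of arity $p$, and we examine each. Whether $o$ preserves $H$
is a finite check, as (\ref{eq:term}) concerns only a node and one child. Suppose that it does, and that
$t=o(t_1,\ldots,t_p)\notin R$ for some $t_1,\ldots,t_p\in R$. It suffices to find such a counterexample of
computably bounded height.

Assign first differences to the shallow pairs separated by $t$, and apply Lemma~\ref{le:gap} with $e=d$.
Apply Lemma~\ref{le:graft} with $\ell=N(d,d)$ to each $t_i$, a pattern of $R$ of which it is an instance,
and the descendants $(u_j,v_j)$. Let $(u,v)$ be the $j$-th late pair and $w$ its first difference. Choose
the instance $t'_i$, substituting only terms $\hat f$, so that for every $j$
\[
 t'_i(u_j\xi_j)=t_i(uw),\qquad t'_i(v_j\xi_j)=t_i(vw).
\]
This is possible. If $u_j$ or $v_j$ is not live in $t_i$, then the symbol required below it is $\nil$. If
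$t_i$ does not separate $u_j$ and $v_j$, then the two required symbols coincide.

The tuples $t'_i$ lie in $R$ and have computably bounded height. The tuple $t'=o(t'_1,\ldots,t'_p)$ agrees
with $t$ up to depth $K$ and separates all early and late pairs. So $t'\sqsubseteq_d t$, and therefore
$t'\notin R$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:neg}}

In $H_c$, too, every equational formula over $L$ is equivalent to a Boolean combination of \E-formulas over
$L$ \cite{Ku,Ma}. For $R\in\Gamma$ let $\Psi$ be the finite set of \E-formulas used, and let $\Psi(t)$ consist
of those true of $t$. Whether $t\in R$ depends only on $\Psi(t)$. The map $\sqcup$ is an $L$-homomorphism from
$H_c^2$ to $H_c$, and $s$ and $t$ are images of $s\sqcup t$ under $L$-endomorphisms. Since homomorphisms
preserve \E-formulas,
\begin{equation}\label{eq:join}
 \Psi(s\sqcup t)=\Psi(s)\cap\Psi(t).
\end{equation}
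The {\em generic solution\/} of a consistent \E-formula $C$ is obtained from its pattern by replacing the
variables with distinct new constants. Every solution of $C$ is its image under an endomorphism. So it
satisfies exactly those \E-formulas over $L$ which $C$ implies, and this can be tested in polynomial time by
unification on shared terms. The problem is therefore in NP: guess the set $\Psi(t)$ for each atom, and test
the generic solution of the conjunction of all \E-formulas required to be true.

Suppose every $R$ is closed under $\sqcup$. By (\ref{eq:join}) the sets $\Psi(t)$ with $t\in R$ are closed under
intersection, so they are the models of a propositional Horn formula. The input thus becomes a conjunction of
implications $E_1\wedge\ldots\wedge E_k\rightarrow E$ between \E-formulas, where $k$ may be $0$ and $E$ may be
$\mathit{False}$. Start with $C\equiv\mathit{True}$. As long as $C$ implies the premises of an unused
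implication, conjoin its conclusion to $C$. Every solution of the input satisfies $C$. If $C$ remains
consistent, its generic solution satisfies all the implications. This takes polynomial time.

Suppose now that $s,t\in R$ and $s\sqcup t\notin R$. Put $\Psi^+=\Psi(s)\setminus\Psi(t)$ and
$\Psi^-=\Psi(t)\setminus\Psi(s)$. Let $G(\bar x)$ be the conjunction of $R(\bar x)$, of the formulas of
$\Psi(s)\cap\Psi(t)$, and of the negations of the formulas of $\Psi$ outside $\Psi(s)\cup\Psi(t)$. By
(\ref{eq:join}), every solution of $G$ satisfies some formula of $\Psi^+\cup\Psi^-$. The solution $t$ satisfies
none of $\Psi^+$, and the solution $s$ none of $\Psi^-$.

Given an instance of 3-SAT, take a copy $G(\bar x_b)$ for each propositional variable $b$. Associate
$\Psi^+(\bar x_b)$ with the literal $b$ and $\Psi^-(\bar x_b)$ with $\neg b$. Read a literal as true if all its
associated formulas fail. Either of two opposite literals can be made true, but not both. A clause is expressed
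by the formulas $\neg(E_1\wedge E_2\wedge E_3)$, where $E_i$ ranges over the formulas associated with its $i$-th
literal. The resulting conjunction is solvable iff the instance is satisfiable. \hfill$\Box$

\end{document}
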